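# A Square-root Lower Bound for Tracking Randomly Rotating Half-spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

At each iteration, a benign adversary rotates a half-space in a uniformly random direction, just far enough to relabel a fraction $\gamma$ of the instances. For half-planes through the origin, such a target can be tracked with mistake rate $O(\gamma^{2/3})$ under any known atomless distribution, while worst-case drift can force a rate of order $\sqrt\gamma$. We show that this advantage can disappear in three dimensions. For every sufficiently small $\gamma$ we construct a smooth distribution on the sphere, within $O(\sqrt\gamma)$ of uniform in total variation, under which the benign adversary forces every tracker to a mistake rate of $\Omega(\sqrt\gamma)$. This matches the upper bound for worst-case drift. The tracker may know the distribution, have unlimited memory, and be told the target after every mistake. A single non-smooth distribution gives the same bound along a sequence of drift rates tending to zero.

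## 1 INTRODUCTION

This paper asks whether a concept that drifts at random is always easier to track than one that is steered. A random walk covers distance $\gamma\sqrt t$ in $t$ iterations, and a steered one covers $\gamma t$. Balancing these against an estimation error of $1/t$ suggests mistake rates of $\gamma^{2/3}$ and $\gamma^{1/2}$.

Kuh, Petsche and Rivest (1992) found these two exponents for half-planes through the origin, with adversaries that they called benign and greedy. Their model is distribution-free, and in the plane a change of variable reduces any atomless distribution to the uniform one. They also report extensions to higher dimensions, without stating them. We show that the exponent $2/3$ has no distribution-free extension. In three dimensions, for a suitable distribution depending on $\gamma$, their benign adversary already forces the exponent $1/2$.

The reason is that the adversary measures its steps in probability. Ripples in the instance density therefore make the angle of a step depend on both position and direction. Three families of ripples can turn the resulting fluctuations into a steady current. We arrange such currents into a loop that contains a fork. The target spends almost all of its time on the loop, and on each lap the tracker cannot foresee which branch it will take.

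For worst-case drift, Helmbold and Long (1994) proved a lower bound of order $\sqrt{k\gamma}$ for half-spaces in dimension $k$, and Long (1999) proved a matching upper bound. Crammer *et al.* (2010), Hanneke *et al.* (2015) and Ma *et al.* (2026) study efficient trackers. The lower bounds in this line of work are free to design the concept sequence. Here the rule for moving the concept is prescribed, and only the instance distribution can be designed. Random drift with spherically symmetric inputs has been analyzed by Biehl and Schwarze (1992), Kuh (1997) and Vicente *et al.* (1998), and the exponent $2/3$ recurs there. We know of no earlier lower bound above order $\gamma^{2/3}$ for the benign adversary in a fixed dimension.

Several of our tools are borrowed. Transport caused by state-dependent diffusion is known in physics (Büttiker, 1987). The benign adversary performs a geodesic random walk in a Finsler metric, and Ma, Matveev and Pavlyukevich (2021) showed that the diffusion limits of such walks can have a drift term. We also use correctors from periodic homogenization (Bensoussan *et al.*, 1978) and the solutions of discontinuous differential equations introduced by Filippov (1988).

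## 2 DEFINITIONS

The class $\mathsf{HS}_k$ consists of the concepts $c_w(x)=1\{w\cdot x\ge0\}$, where $w$ and $x$ are unit vectors in $\mathbb R^k$. Instances are drawn independently from a fixed distribution $P$, and $d(w,w')=P[c_w\ne c_{w'}]$.

At iteration $t$ the *benign adversary* draws a unit vector $u\perp w_{t-1}$ uniformly at random. It sets
$$w_t=w_{t-1}\cos s+u\sin s,$$
where $s>0$ is the least angle for which $d(w_{t-1},w_t)=\gamma$. This is the rule in Section 4.1.2 of Kuh *et al.* (1992). The tracker then receives an instance, predicts its label, and is told the label.

A *tracker* is any prediction rule, possibly randomized. It may use $P$, $\gamma$, $w_0$ and all earlier examples. In our lower bounds it also has *complete side information*: it is told $w_t$ whenever it makes a mistake at time $t$. Its *mistake rate* $\mu$ is the lower limit, as $t\to\infty$, of the fraction of mistakes among the first $t$ predictions.

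For a finite measure on the sphere $S^2$ with continuous density $f$, the *sweep rate* at $w$ in the unit tangent direction $u$ is
$$\sigma_f(w,u)=\int_{x\perp w}|x\cdot u|\,f(x)\,dx,$$
where $dx$ is arc length. As $w$ moves along less than half of a great circle, each instance changes label at most once. The relabeled mass is therefore the integral of $\sigma_f$ along the arc, which is Crofton's formula. The sweep rate is even in $u$ and is Lipschitz when $f$ is. It equals $1$ when $f=1/4$.

We write $\Delta$ for the change of a quantity in one iteration. Expectations of such changes are conditional on the past.

## 3 ANALYSIS

### 3.1 WHERE THE EXPONENT 2/3 HOLDS

For comparison, we first give the standard argument for the faster rate. Fix a distribution on $S^2$ with a positive Lipschitz density $f$. The angle of a step is $\gamma/\sigma_f(w,u)+O(\gamma^2)$, so $|E\Delta w|=O(\gamma^2)$.

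Consider the tracker that, after a mistake on $x$, replaces its unit vector $\hat w$ by $\hat w-2(\hat w\cdot x)x$ (see Dasgupta *et al.*, 2009). This raises $\hat w\cdot w$ by $2|\hat w\cdot x||w\cdot x|$. If $\theta$ is the angle between $\hat w$ and $w$, the expected gain is at least a constant times $\int_0^\theta\sin a\,\sin(\theta-a)\,da$, and hence at least a constant times $d(\hat w,w)^3$. Since $\hat w\cdot w$ is bounded, the long-run average of $E\,d(\hat w,w)^3$ is $O(\gamma^2)$. Jensen's inequality and Fatou's lemma then give $E\mu=O(\gamma^{2/3})$.

The same proof applies to the uniform distribution on the circle. Any atomless distribution on the circle reduces to this case when half-planes are parametrized by swept mass. Thus:

**Proposition 1.** *Against the benign adversary, some tracker has $E\mu\le C\gamma^{2/3}$ in each of the following cases:*

*(a) $\mathsf{HS}_2$ with any known atomless $P$, where $C$ is absolute;*

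*(b) $\mathsf{HS}_3$ with a positive Lipschitz density, where $C$ depends on the density.*

### 3.2 THREE WAVES MAKE A CURRENT

We next study a flat model in which the sweep rate oscillates. For $\ell=1,\dots,7$ take the four wave vectors
$$3^\ell(1,0),\quad 3^\ell(0,1),\quad 3^\ell(1,1),\quad 3^\ell(1,-1),$$
indexed by $j=\ell1,\ell2,\ell+,\ell-$. Call them $\kappa_j$, and put $\omega_j=\kappa_j/|\kappa_j|$. For bounded complex amplitudes $a_j$, bounded real offsets $b_j$ and small $\epsilon$, let
$$\sigma_{a,b}(\xi,v)=1+\epsilon H,\qquad H=\sum_j|\omega_j\cdot v|\,g_j(\xi),\qquad g_j=b_j+\operatorname{Re}\big(a_je^{i\kappa_j\cdot\xi}\big).$$
Here $\xi\in\mathbb R^2$, and $v$ is a uniformly random unit vector.

A step that sweeps mass $h$ in direction $v$ follows the vector field $\sigma_{a,b}^{-1}\partial_v$ for time $h$. The first-order Taylor term is odd in $v$. So for $\Phi$ with bounded derivatives of orders one to three,
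$$E\Delta\Phi=\tfrac{h^2}{4}\mathcal L\Phi+O(h^3),\tag{1}$$
where
$$\mathcal L\Phi=2E\big[(\sigma_{a,b}^{-1}\partial_v)^2\Phi\big]=D:\nabla^2\Phi+\tfrac12(\operatorname{div}D)\cdot\nabla\Phi,\qquad D=2E\big[\sigma_{a,b}^{-2}vv^T\big].$$
We seek a periodic correction to the coordinate $\xi$ that makes this drift nearly constant.

Expand $D=I+\epsilon D_1+\epsilon^2D_2+\cdots$, so that
$$D_1=-4E[Hvv^T],\qquad D_2=6E[H^2vv^T].$$
Correspondingly $\mathcal L=\mathcal L_0+\epsilon\mathcal L_1+\cdots$, where $\mathcal L_0$ is the Laplacian. Write $\langle\cdot\rangle$ for the mean over a period. Starting from $\chi_0=\xi$, define for $r=1,2,3$
$$F_r=\sum_{s=1}^r\mathcal L_s\chi_{r-s},\qquad W_r=\langle F_r\rangle,\qquad \mathcal L_0\chi_r=W_r-F_r,$$
with $\chi_r$ a trigonometric polynomial of mean zero. Then $\chi=\epsilon\chi_1+\epsilon^2\chi_2+\epsilon^3\chi_3$ satisfies
$$\mathcal L(\xi+\chi)=\epsilon W_1+\epsilon^2W_2+\epsilon^3W_3+O(\epsilon^4).$$

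The vector $W_r$ is a homogeneous polynomial of degree $r$ in $a,\bar a,b$. Translating the medium leaves it unchanged, so it contains only monomials whose wave vectors sum to zero. The reflection $\xi\mapsto-\xi$ conjugates $a$ and reverses $W_r$, which excludes products of the $b_j$ and $|a_j|^2$. Hence $W_1=W_2=0$, and $W_3$ is a combination of imaginary parts of products of three amplitudes.

Suppose three vectors $\pm\kappa_j$ sum to zero. The largest $\ell$ among them occurs twice, because $3>2$, and then three times, by divisibility. After division by $3^\ell$, parity shows that the triple consists of one horizontal, one vertical and one diagonal vector. By scaling and reflection, it is therefore enough to compute $W_3$ for
$$g_1=\cos\xi_1,\qquad g_2=\cos\xi_2,\qquad g_3=\sin(\xi_1+\xi_2).$$
Exchanging the coordinates shows that in this case $W_3=(\upsilon,\upsilon)$ for some number $\upsilon$.

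To find $2\upsilon$, run the recursion from the scalar $\chi_0=\xi_1+\xi_2$. Put
$$g=g_1+g_2+g_3,\quad \nabla g_j=g_j'\omega_j,\quad \theta_j=(1,1)\cdot\omega_j,\quad c_{jl}=\omega_j\cdot\omega_l,\quad \alpha=\frac8{3\pi}.$$
Since $E[|\omega\cdot v|vv^T]=\frac2{3\pi}(I+\omega\omega^T)$, we have
$$D_1=-\alpha\sum_jg_j(I+\omega_j\omega_j^T),\qquad \operatorname{div}D_1=-2\alpha\nabla g,\qquad \nabla\chi_1=\alpha\sum_j\theta_jg_j\omega_j.$$
For periodic $\psi$, integration by parts gives
$$\langle\mathcal L_r\psi\rangle=-\tfrac12\langle\operatorname{div}D_r\cdot\nabla\psi\rangle=\tfrac12\langle D_r:\nabla^2\psi\rangle.$$
In particular, $\langle\mathcal L_1\chi_2\rangle=-\alpha\langle g\,\mathcal L_0\chi_2\rangle=\alpha\langle gF_2\rangle$. Also $\langle\mathcal L_3\chi_0\rangle=0$. Therefore
$$2\upsilon=\alpha\langle g\,\mathcal L_1\chi_1\rangle+\big[\alpha\langle g\,\mathcal L_2\chi_0\rangle+\langle\mathcal L_2\chi_1\rangle\big].\tag{2}$$

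The only triple products that contribute are
$$\langle g_1'g_2g_3\rangle=\langle g_1g_2'g_3\rangle=-\tfrac14,\qquad \langle g_1g_2g_3'\rangle=\tfrac{\sqrt2}4.$$
For the first term of (2), we use
$$\mathcal L_1\chi_1=-\alpha^2\sum_{j,l}g_j'g_l\big[\theta_j(1+c_{jl}^2)+\theta_lc_{jl}\big].$$
Summed over $l\ne j$, the last bracket equals $7/2$, $7/2$ and $4\sqrt2$ for $j=1,2,3$. The first term of (2) is thus $-\alpha^3(-7/4+2)=-\alpha^3/4$.

The bracket in (2) equals
$$-\frac\alpha2\sum_j\big\langle g_j'\,\omega_j^TD_2\big((1,1)-\theta_j\omega_j\big)\big\rangle=-\frac\alpha2\big\langle(g_1'+g_2')(D_2)_{12}\big\rangle=\frac\alpha4\cdot6\sqrt2\,J,$$
where
$$J=E\big[|v_2|\,|v_1+v_2|\,v_1v_2\big]=\frac1\pi\int_0^\pi\sin^2t\,\cos t\,|\cos t+\sin t|\,dt=\frac{\pi+2}{16\pi}.$$
Now $6\sqrt2J>0.86$ and $\alpha^2<0.73$, so $\upsilon=\frac\alpha8(6\sqrt2J-\alpha^2)$ is positive. We have proved:

**Lemma 1.** *Uniformly for bounded $a$ and $b$, we have $\mathcal L(\xi+\chi)=\epsilon^3W(a)+O(\epsilon^4)$, where*
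$$W(a)=\upsilon\sum_\ell3^\ell\Big[\operatorname{Im}(a_{\ell1}a_{\ell2}\bar a_{\ell+})\,(1,1)+\operatorname{Im}(a_{\ell1}\bar a_{\ell2}\bar a_{\ell-})\,(1,-1)\Big]$$
*and $\upsilon>0$. The corrector $\chi(\xi;a,b)$ vanishes when $a=0$. It is $O(\epsilon)$, as are its derivatives of any fixed order.*

## 4 CONSTRUCTION

### 4.1 THE FLOW

The current that we want is a field $V(z)$ that vanishes outside the square $Q=[-8,8]^2$. Inside $Q$ it is constant on each of seven rectangles:

| | $z_1<0$ | $z_1>0$ |
|---|---|---|
| $z_2>1$ | $(-4,-4)$ | $(-2,4)$ |
| $0<z_2<1$ | $(2,-4)$ | $(4,4)$ |
| $z_2<0$ | $(2,4)$ | $(4,-4)$ if $z_1<1$; $\ (4,4)$ if $z_1>1$ |

A *trajectory* is a Lipschitz curve whose velocity lies, at almost every time, in the convex hull of the values of $V$ on the pieces touching its position. The flow turns counterclockwise about the *center* $(0,1)$. It squeezes trajectories onto the negative $z_1$-axis, carries them through the *gate* $(-1,0)$ at speed $2$, and forks at the origin.

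A trajectory leaving the origin reaches $z_1=1$ with $|z_2|\le1$. It then reaches a point $(x,1)$ with $1\le x\le3$, at total time $x/4$.

From any point $(x,1)$ with $x>0$, a trajectory that does not meet $\partial Q$ passes through $(0,1+2x)$ and $(-2x,1)$. At time $2x$ it arrives at $(0,\max\{0,1-4x\})$. There are two cases.

- If $x<1/4$, it continues to $(4x,1)$, which it reaches at time $3x$. Successive turns of this kind take total time at most $1$.
- If $x\ge1/4$, it joins the axis at $z_1=\frac12-2x$ and slides to the origin.

In particular, a trajectory from the origin stays in $[-6,3]\times[-1,7]$ and reaches the gate at time $9x/4-1/2\in[1.75,6.25]$.

Finally, $\dot z_1\le-2$ above the line $z_2=1$, and $\dot z_1\ge2$ below it. No trajectory can run into the center. So a trajectory starting elsewhere in the interior of $Q$ reaches either $\partial Q$ or the ray $\{(x,1):x>0\}$ by time $16$. Adding up these times gives:

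**Lemma 2.** *(a) A trajectory starting within $1/5$ of the gate reaches the origin at a time in $[0.4,0.6]$, and the gate at a time in $[2.1,7]$.*

*(b) A trajectory starting in the interior of $Q$, but not at the center, reaches the gate or $\partial Q$ by time $40$. If it starts with $z_1\le-2$ and $|z_2|<1$, it reaches the gate by time $4$.*

### 4.2 THE DISTRIBUTION

Let $\epsilon$ be a small absolute constant, to be fixed in Section 5.2, and let $n$ be a large real number. Put
$$h=\epsilon^4,\qquad K=h^{-2},\qquad \nu=\epsilon^3h^2,\qquad N=n/\nu.$$
Fix a smooth probability density $\rho$ supported in $[-1,1]$, and write $\rho_r(s)=\rho(s/r)/r$. For an interval $I$, let $\phi_I$ be the indicator of $nI$ convolved with $\rho_K$.

Let $V_\ell$ be the value of $V$ on the $\ell$th rectangle $I_\ell\times J_\ell$. Define the amplitude profiles
$$A_{\ell1}=\phi_{I_\ell},\qquad A_{\ell2}=\phi_{J_\ell},\qquad A_{\ell\pm}=-i\,C_{\ell\pm}\,\phi_{[-12,12]},$$
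where the real constants $C_{\ell\pm}$ solve $\upsilon3^\ell[C_{\ell+}(1,1)+C_{\ell-}(1,-1)]=4V_\ell$. Since $8\sqrt2<12$, for large $n$ we have
$$W\big((A_j(\omega_j\cdot\xi))_j\big)=4V^n(\xi),\qquad V^n(\xi):=\sum_\ell V_\ell\,\phi_{I_\ell}(\xi_1)\,\phi_{J_\ell}(\xi_2).\tag{3}$$
Thus $V^n(\xi)$ is an average of $V(\cdot/n)$ over the square of half-side $K$ about $\xi$.

Fix a smooth $B\ge0$, supported in $[-14,14]$, that is at least $\max\{1,|C_{\ell\pm}|\}$ on $[-13,13]$ for all $\ell$. Then
$$f_j(p)=B(p/n)+\operatorname{Re}\big(A_j(p)e^{i|\kappa_j|p}\big)$$
is nonnegative. Regard $\omega_j$ and its perpendicular $\omega_j^\perp$ as horizontal vectors in $\mathbb R^3$, and let $e_3$ be the north pole. The $j$th *grating* is the image of the measure $\epsilon n^{-2}\rho_{\sqrt\epsilon}(s)f_j(p)\,ds\,dp$ under the map sending $(s,p)$ to the direction of
$$x_j(s,p)=\omega_j+\frac sn\,\omega_j^\perp-\frac p{n^2}\,e_3.$$
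It has a smooth density and mass $O(1/n)$, and it is supported in a cap of radius $O(1/n)$.

Let $m$ be the sum of the following measures:

- the uniform measure of density $1/4$;
- the 28 gratings;
- a *background* of mass at most $1/2$, with a smooth density $f_0$ that vanishes near the equator;
- a *remainder*, which may be any absolutely continuous measure of mass at most $n^{-4}$.

The last two are needed only for Theorem 2. For large $n$ the total mass $|m|$ lies in $[\pi,4]$. We take
$$P=\frac m{|m|},\qquad \gamma=\frac h{n^2|m|}.\tag{4}$$

From now on, $n$ is large in terms of $\epsilon$ and $f_0$. The constants in $O(\cdot)$ are absolute, those in $O_*(\cdot)$ may depend on $\epsilon$ and $f_0$, and $o(\cdot)$ refers to $n\to\infty$ with $\epsilon$ and $f_0$ fixed. All estimates are uniform in the remainder.

Write $\Pi w$ for the horizontal part of $w$. Fix $r_0>0$ such that $\sigma_{f_0}(w,\cdot)=0$ whenever $|\Pi w|\le3r_0$.

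### 4.3 ONE STEP OF THE ADVERSARY

We measure lengths on the sphere of radius $n^2$. Let $\sigma\ge1$ be the sweep rate of $m$ without its remainder. A step is then an arc along which $\int\sigma=h+O(n^{-2})$. The walk commutes with $w\mapsto-w$, so whatever we prove near the north pole also holds near the south pole.

#### 4.3.1 The sweep rate of a grating

The $j$th grating contributes to $\sigma$ the integral of $\delta(w\cdot x_j)\,|u\cdot x_j|$ against its measure, where $\delta$ is Dirac's delta. Substituting $p=nt$, we see that this contribution is $\epsilon|u\cdot\omega_j|G_j(w)+o(1)$, where
$$G_j(w)=\iint\rho_{\sqrt\epsilon}(s)\,f_j(nt)\,\delta\big(n\,w\cdot\omega_j+s\,w\cdot\omega_j^\perp-t\,w\cdot e_3\big)\,ds\,dt.\tag{5}$$
The contribution is exactly zero outside the *beam* $|w\cdot\omega_j|\le15/n$. Inside the beam, (5) is $1+O(n^{-2})$ times the integral of $\rho_{\sqrt\epsilon}(s)f_j(nt)$ along a line. Hence the gratings add only $O(\sqrt\epsilon)$ to $\sigma$.

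Split $G_j=G_j^0+\operatorname{Re}G_j^1$ according to the two terms of $f_j$. The part $G_j^0$ is a line integral of a smooth function that does not depend on $n$. The line moves by $O(1/n)$ during a step, so $G_j^0$ changes by $o(1)$.

In $G_j^1$, the phase has constant derivative along the line, of size at least $n|w\cdot\omega_j^\perp|$. The amplitude has total variation $O(\epsilon^{-1/2})$. In the beam, $n|w\cdot\omega_j^\perp|\ge n|\Pi w|-15$. One integration by parts therefore gives
$$\epsilon|G_j^1(w)|=O\Big(\frac1{n|\Pi w|}\Big)=O(h^2)\qquad\text{when } n|\Pi w|\ge K/2.\tag{6}$$

#### 4.3.2 Near a pole

Use the chart $\xi=n^2\Pi w/(w\cdot e_3)$ on the region $|\xi|\le4Kn$. It sends great circles to straight lines, and it is an isometry up to a factor $1+o(1)$. In particular, the direction $v$ of a step has density $1+o(1)$ relative to the uniform law.

Integrate (5) in $t$, and write $q_j=\omega_j^\perp\cdot\xi/n$. This gives
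$$(w\cdot e_3)\,G_j=b_j(\xi)+\operatorname{Re}\big(\tilde a_j(\xi)e^{i\kappa_j\cdot\xi}\big),$$
where
$$b_j=\int\rho_{\sqrt\epsilon}(s)\,B\Big(\frac{\omega_j\cdot\xi+sq_j}n\Big)ds,\qquad \tilde a_j=\int\rho_{\sqrt\epsilon}(s)\,A_j(\omega_j\cdot\xi+sq_j)\,e^{i|\kappa_j|sq_j}\,ds.$$
Let $a_j$ be $\tilde a_j$ times a radial cutoff that falls linearly from $1$ at $|\xi|=Kn$ to $0$ at $|\xi|=2Kn$. The functions $a_j$ and $b_j$ are $O(1)$, with Lipschitz constants $O(1/K)=O(h^2)$. By (6), the sweep rate in the chart is
$$\sigma_{a(\xi),b(\xi)}(\xi,v)+O(h^2).$$

Both $W(a(\xi))$ and $V^n(\xi)$ vanish unless $|\xi_1|,|\xi_2|\le9n$. In that range $q_j=O(1)$, so $a_j=A_j(\omega_j\cdot\xi)+O(\sqrt\epsilon)$. By (3), it follows that $W(a(\xi))=4V^n(\xi)+O(\sqrt\epsilon)$ throughout the region.

Define the corrected coordinate
$$Y=\xi+\chi\big(\xi;a(\xi),b(\xi)\big).$$
Freezing $a$ and $b$ at their values at the start of a step changes both the endpoint and its corrector by $O(h^3)$. Since $h^3=\epsilon\nu$, equation (1) and Lemma 1 give
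$$E\Delta Y=\nu\big(V^n(\xi)+O(\sqrt\epsilon)\big).$$
Also $\Delta Y=\Delta\xi+O(\epsilon h)$.

#### 4.3.3 On the whole sphere

Let $X$ be the point of the sphere of radius $n^2$ with chart coordinate $Y$ when $|\xi|\le4Kn$. Define $X$ antipodally near the south pole, and let $X=n^2w$ elsewhere. These definitions fit together because $\chi=0$ for $|\xi|\ge2Kn$.

Consider a step that starts outside the two regions $|\xi|\le3Kn$. Along it, the sweep rate is
$$1+\sigma_{f_0}(w,u)+\epsilon\sum_j|u\cdot\omega_j|\,G_j^0(w),$$
evaluated at the start of the step, plus an error. By (6), the error is $O(h^2)$, and it is $o(1)$ if $|\Pi w|\ge r_0$. The displayed expression is even in $u$. So the steps in directions $u$ and $-u$ have the same length up to $O(h^3)$, or up to $o(1)$ in the second case.

At distance at least $2$ from all beams, even near a pole, the gratings and the corrector both vanish. There $\sigma=1+\sigma_{f_0}$, and the two lengths agree up to $O_*(n^{-2})$. The curvature of the sphere contributes $O(n^{-2})$ to any step. Finally, every step has length at least $h/\sup\sigma-o(1)$, with the supremum taken along the step.

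Call $nQ$ and its antipodal image the *squares*. Our estimates can be summarized as follows.

**Lemma 3.** *(a) If $|\xi|\le3Kn$, then $|Y-\xi|\le1$, $\ h/2\le|\Delta\xi|\le2h$, $\ |\Delta Y|\le2h$, and*
$$E\Delta Y=\nu\big(V^n(\xi)+O(\sqrt\epsilon)\big).$$

*(b) Everywhere, $|\Delta X|\le3h$ and $E(e\cdot\Delta X)^2\ge c_1h^2$ for all unit tangent vectors $e$. The constant $c_1>0$ is absolute where $|\Pi w|\le2r_0$, and depends only on $f_0$ elsewhere.*

*(c) The drift $|E\Delta X|$ is $O(\nu)$ everywhere. It is $O(\sqrt\epsilon\,\nu)$ at distance at least $2K$ from the squares, $o(1)$ where $|\Pi w|\ge r_0$, and $O_*(n^{-2})$ at distance at least $2$ from the beams.*

## 5 LOWER BOUND

### 5.1 FOLLOWING THE FLOW

Start the walk in $nQ$, put $z(t)=\xi_{\lfloor tN\rfloor}/n$, and fix $T$ and $\eta'>0$. Stop the walk if $|\xi|$ exceeds $3Kn$.

The martingale part of $Y$ has increments at most $4h$, and $Nh^2=n/\epsilon^3$. By the maximal form of Azuma's inequality, it stays below $\eta'n/2$ for $TN$ steps, except with probability $\exp(-c(T,\eta')\,\epsilon^3n)$. On this event, if $\epsilon$ is small in terms of $T$ and $\eta'$, Lemma 3(a) gives
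$$\Big|z(t)-z(0)-\int_0^tV^n\big(nz(s)\big)\,ds\Big|\le\eta'\qquad(0\le t\le T).\tag{7}$$
In particular, the walk is not stopped.

Now take any sequence of paths that start in $Q$ and satisfy (7), with $\eta'\to0$ and $K/n\to0$. The integrals in (7) are uniformly Lipschitz, so a subsequence converges uniformly. Near a given time, the integrands eventually lie in the convex hull of the values of $V$ on the pieces touching the limiting position. Hence so do the difference quotients of the limit, and the limit is a trajectory. This compactness argument proves:

**Lemma 4.** *For all $T,\eta>0$ there is $c(T,\eta)>0$ with the following property. If $\epsilon$ is small in terms of $T$ and $\eta$, and $z(0)\in Q$, then $z$ stays within $\eta$ of some trajectory throughout $[0,T]$, except with probability $\exp(-c(T,\eta)\,\epsilon^3n)$.*

Let $Z$ be the set of states for which $\xi/n$ is within $1/10$ of the gate, together with their antipodes. Lemmas 2(a) and 4, with $T=7$ and $\eta=1/10$, give an absolute constant $c_2>0$ such that, from any state in $Z$,
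$$\Pr\big[\text{no visit to }Z\text{ during }[2N,7N]\big]\le e^{-c_2\epsilon^3n}.\tag{8}$$

### 5.2 RETURNING TO THE LOOP

The mistake rate is a long-run average, so we must also control the rare occasions on which the target leaves the loop. We show that it comes back much sooner than it escapes.

#### 5.2.1 Moving into a ball

Let $y$ lie on the sphere of radius $n^2$, and let $\sqrt n\le r\le n^2/10$. Put $R=|X-y|$. Suppose that $|E\Delta X|\le\beta h^2$ whenever $R\le4r$, where $\beta\le c_1$ and $c_1$ is valid in that region.

In the shell $r<R<4r$ we have $\Delta R=e\cdot\Delta X+O(h^2/r)$, where $e=(X-y)/R$. The tangential part of $e$ has length at least $0.9$. Consequently
$$|E\Delta R|=O\big(h^2(\beta+1/r)\big),\qquad E(\Delta R)^2\ge c_1h^2/2.$$
Take $\lambda=C(\beta+1/r)/c_1$, with $C$ a large absolute constant. Then $\lambda r\ge2$ and $\lambda|\Delta R|\le1$. Since $e^{-x}\ge1-x+x^2/4$ for $|x|\le1$, we obtain
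$$Ee^{-\lambda\Delta R}\ge1+c_1\lambda^2h^2/16.$$

Apply optional stopping to $e^{-\lambda R}$, starting from $r<R\le3r$. The walk leaves the shell in expected time $O_*(n^4)\,e^{4\lambda r}$. It leaves on the inside with probability at least $e^{-3\lambda r}-e^{-4\lambda r}\ge2e^{-4\lambda r}$.

Call $\Lambda=8\lambda r=O\big((1+\beta r)/c_1\big)$ the *cost* of the ball with center $y$ and radius $r$. By Markov's inequality, from $R\le3r$ the walk reaches $R\le r$ within $n^5e^\Lambda$ steps with probability at least $e^{-\Lambda}$. Costs add along a *chain*, meaning a sequence of balls each contained in the threefold enlargement of the next.

#### 5.2.2 A route home

Fix a small $\delta>0$, and call a ball of radius $\delta n$ *small*. Lemma 3 gives the following costs.

- A small ball within distance $O(n)$ of a pole costs $O(\delta\epsilon^3n)$.
- A small ball centered at least $5\delta n$ from the squares costs $O(\sqrt\epsilon\,\epsilon^3n)$. Indeed, its fourfold enlargement lies either where $c_1$ is absolute or where the drift is $o(1)$.
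- A ball whose fourfold enlargement stays at distance at least $3$ from the beams costs $O_*(1)$.

By symmetry we may start in the northern hemisphere. We reach $Z$ in the following stages, beginning with the first one that applies.

1. Suppose the walk is in $nQ$, at least $2\delta n$ from its boundary. If necessary, use $O(1)$ small balls to move at least $2\delta n$ away from the center of the flow. Apply Lemmas 2(b) and 4 with $\eta=\delta$. With probability at least $1/2$, within $40N$ steps the walk enters $Z$ or comes within $\delta n$ of the boundary.

2. From within $6\delta n$ of the boundary, use $O(1)$ small balls to move at least $6\delta n$ outside the square.

3. From any point that far outside, travel to the small ball centered at $n(-8-6\delta,0)$, as described below.

4. Use $O(1)$ small balls to reach the small ball centered at $n(-8+6\delta,0)$. By Lemmas 2(b) and 4, the walk then enters $Z$ within $4N$ steps with probability at least $1/2$.

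For stage 3, note that the beams have half-width about $15n$ and follow four great circles through the poles. These circles cut the sphere into eight lunes. A path of length $O(n)$, staying $6\delta n$ from the squares, leads to a point more than $100n$ from the circles.

From there we move to the middle meridian of the lune, and along it to within $O(n)$ of the north pole, always staying at least $100n$ from the circles. For this we use balls whose radii are one tenth of the distance from their centers to the circles. There are $O(1)$ such balls for each dyadic range of radii, hence $O(\log n)$ in all, and each costs $O_*(1)$.

A second path of length $O(n)$ leads around the square to the destination. The two short paths need $O(1/\delta)$ small balls of the second kind.

The total cost is therefore
$$O\big(\delta+\sqrt\epsilon/\delta\big)\,\epsilon^3n+o(n).$$
We now fix $\delta$, and then $\epsilon$, as absolute constants small enough for all the preceding estimates, and such that this cost is at most $c_2\epsilon^3n/3$ for large $n$.

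From any state, the walk then enters $Z$ within $n^6e^{c_2\epsilon^3n/3}$ steps with probability at least $e^{-c_2\epsilon^3n/3}$. Repeating the attempt shows that the hitting time of $Z$ has a geometric tail and mean at most $e^{c_2\epsilon^3n}$. Combining this with (8) gives:

**Lemma 5.** *The walk reaches $Z$ almost surely from every state. From any state in $Z$, the first time $t\ge2N$ at which it is in $Z$ has mean at most $8N$. For fixed $n$, the second moment of this time is bounded uniformly over $Z$.*

### 5.3 THE FORK

It remains to show that each lap causes a mistake with probability bounded below. The constants in this subsection depend only on $\epsilon$.

Put $\lambda=\epsilon^3/32$. If $|\Delta S|\le4h$ and $E\Delta S\le-\nu$, then
$$Ee^{\lambda\Delta S}\le1-\lambda\nu+16\lambda^2h^2\le1.\tag{9}$$

#### 5.3.1 The target arrives close to the origin

Start in the northern part of $Z$, and let $\tau$ be the exit time from
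$$U=\{-2n<\xi_1<-K,\ |\xi_2|<n/2\}.$$
In $U$ the first component of $V^n$ is $2$, so $Ee^{\lambda\Delta Y_1}\ge1+\lambda\nu$.

Fix a sign. Where $\pm\xi_2\ge K$, the second component of $V^n$ is $\mp4$, so (9) applies to $S=Y_1\pm Y_2$. Where $\pm\xi_2<K$, the increment of $e^{\lambda(Y_1\pm Y_2)}$ is at most $e^{\lambda(K+1)}e^{\lambda Y_1}$. With $L=e^{\lambda(K+1)}/(\lambda\nu)$, it follows that
$$e^{\lambda(Y_1\pm Y_2)}-Le^{\lambda Y_1}$$
is a supermartingale up to time $\tau$. It starts below $1$, and $Y_1\le0$ up to time $\tau$. Hence $Ee^{\lambda(Y_1\pm Y_2)}\le1+L$ at time $\min(\tau,\lfloor N\rfloor)$, for both signs.

By Lemmas 2(a) and 4, with probability $1-o(1)$ we have $\tau\le N$ and the exit occurs with $\xi_1\ge-K$. Markov's inequality now gives a constant $M$ such that
$$\Pr\big[\tau\le N\text{ and }|\xi_\tau|\le M\big]\ge1/2.\tag{10}$$

#### 5.3.2 Both branches are possible

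Restart the clock at a state with $|\xi|\le M$. During the next $n$ steps, $|\xi|\le M+2hn<n/2$.

Fix a sign, and put $M'=(\log4)/\lambda$. With probability bounded below, a constant number $t_0$ of steps all point within $\pi/8$ of the direction $(1,\pm1)$. For suitable $t_0$, they bring both $\xi_1$ and $\pm\xi_2$ above $K+M'+3$.

As long as both of these coordinates exceed $K$, we have $V^n=(4,\pm4)$. So (9) applies to $\nu t-Y_1$ and to $\nu t\mp Y_2$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-2e^{-\lambda M'}=1/2$ neither process rises by $M'$ before the walk leaves this region or the $n$ steps end. On that event the walk stays in the region, and $\pm\xi_2\ge\nu(t-t_0)$.

Thus each of the two disjoint events
$$E_\pm=\{\pm\xi_2\ge\nu n/4\text{ at all times in }[n/2,\,n]\}$$
has probability at least some constant $c_3>0$.

#### 5.3.3 The tracker cannot follow both

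Fix the history up to the restart, and take one continuation $w^\pm$ of the target from each event $E_\pm$. At each time in $[n/2,n]$, the angle between $w_t^+$ and $w_t^-$ is at least $\nu/(4n)$. Since $\sigma\ge1$ and $|m|\le4$, we have $d(w_t^+,w_t^-)\ge\nu/(16n)$.

Run the tracker on both continuations, with the same instances and the same internal randomness. With probability at least $1-e^{-\nu/48}$, some instance receives different labels in the two runs. Consider the first such instance. If neither run has made a mistake since the restart, then both have received the same information, including side information. They make the same prediction, and one of them is wrong.

Averaging over the two continuations shows that a mistake occurs within $n$ steps with probability at least $c_3(1-e^{-\nu/48})$. Together with (10), this proves:

**Lemma 6.** *There is an absolute constant $c_4>0$ such that, given any history ending in $Z$, every tracker makes a mistake during the next $2N$ iterations with probability at least $c_4$.*

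### 5.4 THE MISTAKE RATE

Let $\tau_1$ be the first time in $Z$, and let $\tau_{i+1}$ be the first time in $Z$ that is at least $\tau_i+2N$. By Lemma 5, the gaps have conditional mean at most $8N$ and bounded conditional second moments. By Lemma 6, each gap contains a mistake with conditional probability at least $c_4$. The strong law for martingales gives, almost surely,
$$\mu\ \ge\ \frac{c_4}{8N}\ =\ \frac{c_4\nu}{8n}\ \ge\ \frac{c_4\nu}8\sqrt\gamma,\tag{11}$$
where the last step uses (4).

First take the background and the remainder to be zero. The drift rate in (4) is continuous in $n$ and tends to zero, so it takes every sufficiently small value. The gratings have total mass $O(1/n)$, which is $O(\sqrt\gamma)$ now that $\epsilon$ is fixed. Also $1\le\sigma\le1+O(\sqrt\epsilon)$, and we may assume that $\epsilon$ was chosen to make this at most $1.005$. We conclude:

**Theorem 1.** *There are absolute constants $c,C,\gamma_0>0$ such that, for every $0<\gamma<\gamma_0$, there is a distribution $P_\gamma$ on $S^2$ with the following properties.*

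*(a) It has a smooth positive density and is within $C\sqrt\gamma$ of uniform in total variation. The distance between any two concepts is within one percent of its value under the uniform distribution.*

*(b) Against the benign adversary for $\mathsf{HS}_3$ with drift rate $\gamma$, from every initial concept, every tracker has $\mu\ge c\sqrt\gamma$ almost surely, even with complete side information.*

Long (1999) showed that every class of VC dimension $k$ has a tracker whose mistake probability is $O(\sqrt{k\gamma})$ at all sufficiently late times. This holds for every distribution and every fixed concept sequence with steps at most $\gamma$. The benign sequence is independent of the instances, so the result applies to it. Theorem 1(b) is therefore optimal up to the value of $c$.

To obtain a distribution that does not depend on $\gamma$, we add to the uniform measure rotated copies of the gratings, with parameters $n_1<n_2<\cdots$. Take $n_1$ large and $n_{i+1}\ge n_i^5$.

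The first $i-1$ copies are supported on caps whose radii have a small sum. A random great circle therefore misses all of these caps with positive probability. Use such a circle as the equator of the $i$th copy. The earlier copies then form a background, and we take $n_i$ large enough for it. The later copies have total mass at most $n_i^{-4}$, so they form a remainder. The constant in (11) depends on neither. With $m$ the total measure and $\gamma_i=h/(n_i^2|m|)$, we obtain:

**Theorem 2.** *There are a single distribution on $S^2$, with a density bounded away from zero, and a sequence $\gamma_i\to0$ with the following property. Against the benign adversary with drift rate $\gamma_i$, from every initial concept, every tracker has $\mu\ge c\sqrt{\gamma_i}$ almost surely.*

By Proposition 1(b), no density with these properties can be Lipschitz.

Finally, let $k>3$, and place either distribution on a three-dimensional subspace $F$ of $\mathbb R^k$. Suppose that the projection $w_F$ of $w$ is nonzero. The component of $u$ in $F\cap w_F^\perp$ is almost surely nonzero, and its direction is uniform. As $s$ runs from $0$ to $\pi$, the normalized projection of $w\cos s+u\sin s$ traverses the half great circle in that direction. Given the whole past, the normalized projection therefore moves exactly as the benign adversary does on $S^2$. The proofs above apply unchanged.

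**Corollary 1.** *The lower bounds of Theorems 1 and 2 hold for $\mathsf{HS}_k$ for every $k\ge3$, with the same $c$, for distributions supported on a three-dimensional subspace and initial normal vectors not orthogonal to that subspace.*

## 6 CONCLUSIONS

In every fixed dimension $k\ge3$, the best mistake rate that can be guaranteed against the benign adversary, without assumptions on the distribution, has order $\sqrt\gamma$. The distribution-free exponent $2/3$ is thus special to the plane. Memory, non-conservative updates and complete side information do not restore it.

The constants $c$ and $\gamma_0$ in our proof are extremely small, so the result concerns exponents and does not predict what a simulation would show. We have not determined whether the benign adversary can also force the factor $\sqrt k$ of the worst-case bound. Nor do we know whether one distribution can force order $\sqrt\gamma$ for all small $\gamma$, or whether every density bounded above and away from zero admits the rate $O(\gamma^{2/3})$.
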